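# KARUSH–KUHN–TUCKER SYSTEMS: A SHARP INEQUALITY FOR ERROR BOUND CONSTANTS AND AN EXPONENTIAL GAP BETWEEN REGULARITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

At a solution of a Karush–Kuhn–Tucker (KKT) system with $k$ degenerate constraints, the natural residual has $2^k$ limiting Jacobians. BD-regularity involves the worst of them. We show that, for most choices of the directions of the $k$ degenerate inequalities, the error bound is controlled by a typical one. Precisely, for arbitrary smooth data and every $t\ge0$, the fraction of choices with error bound modulus at most $t$ is at most twice the fraction of Jacobians with smallest singular value at most $t$. The factor 2 is sharp, and no convexity or constraint qualification is needed. For random directions, slightly perturbed data and well-conditioned constraints, we deduce local error bounds with constants linear in the dimension, and global ones with polynomial constants for solvable affine systems. In contrast, for a Gaussian family of optimization problems the BD-regularity constant is exponentially large with high probability, even at strict local minimizers. On this family, the radius of convergence of the generalized Newton method is exponentially small, while that of an active-set Newton method is at least inverse linear in the dimension.

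**Key words.** KKT system, error bound, semistability, BD-regularity, probabilistic analysis, Newton method.

**AMS subject classifications.** 90C30, 90C33, 65K05, 60B20.

## 1 Introduction

Let $\Phi:\mathbf R^n\to\mathbf R^n$ be of class $C^1$ and $G:\mathbf R^n\to\mathbf R^m$ of class $C^2$. The subject of this paper is the *KKT system*

$$\Psi(x,\mu):=\Phi(x)-(G'(x))^{\mathrm T}\mu=0,\qquad \mu\ge0,\quad G(x)\ge0,\quad\langle\mu,G(x)\rangle=0\tag{1.1}$$

in the unknown $u=(x,\mu)$. It is the primal-dual form of a variational inequality. For $\Phi=f'$, it expresses stationarity in the problem of minimizing $f(x)$ subject to $G(x)\ge0$. A constraint is *degenerate* at a solution if both its value and its multiplier vanish. There can be many such constraints: in a constrained least-squares problem with zero residual, for instance, the zero multiplier makes every active constraint degenerate.

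Izmailov and Solodov [15] compared the regularity conditions used at degenerate solutions. The generalized Newton method is justified under BD-regularity [20]. Identification of active constraints needs only an error bound [13], and the Lipschitzian error bound at an isolated solution is equivalent to semistability [6], which is strictly weaker. This is a principal argument for the active-set methods of [15, 9]. The search for weaker assumptions continues; see, e.g., [11, 17].

Logical implications do not measure the size of this advantage. For fixed index sets and independent active gradients, BD-regularity already holds for almost every Jacobian, so the weaker condition might seem to matter only on a null set. However, the neighborhoods in which the methods work depend on the *constants* in these conditions. Our aim is to compare those constants.

The error bound constant is at most the largest norm of the inverses of the $2^k$ limiting Jacobians, where $k$ is the number of degenerate constraints. The standard estimates for complementarity problems are worst-case quantities of the same kind [8]. Polynomial probabilistic estimates are available for linear equations [22, 2], and for convex problems such as linear programs and zero-sum games [7, 12, 3]. For general nonmonotone KKT systems, we know of no earlier estimate that avoids the factor $2^k$ coming from a union bound.

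Our main result, Theorem 2.1, replaces this factor by 2 when the directions of the degenerate inequalities are random. Reversing such an inequality changes neither the solution nor its BD-regularity. The theorem is a deterministic counting inequality, valid for all data. Random directions are the classical sign-invariant model for pivoting methods [1, 23], where one uses the fact that a nondegenerate basic solution is feasible for exactly one choice of signs. That observation counts points, whereas an error bound concerns a continuum of approximate solutions. Lemma 2.1 supplies the missing tool.

Section 3 derives polynomial error bounds. Section 4 shows that, for BD-regularity, the factor $2^k$ is really present in a Gaussian model. Section 5 turns this into an exponential separation between the radii of convergence of two methods compared in [15].

We use Euclidean norms and the induced operator norms. The identity matrix is $E$, and $\sigma_{\min}$ denotes the smallest singular value. For index sets $F$ and $C$, $A_F$ consists of the rows of $A$ indexed by $F$, and $H_{FC}$ is the submatrix of $H$ with rows in $F$ and columns in $C$. The number of connected components of a space $X$ is $\operatorname{comp}X$, with $\operatorname{comp}\emptyset=0$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

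## 2 Error Bound Constants for KKT Systems

We first attach a modulus to each of the two regularity conditions, and then prove the inequality relating them.

Fix a solution $\bar u=(\bar x,\bar\mu)$ of (1.1), and put

$$I_+=\{i\mid\bar\mu_i>0\},\qquad N=\{i\mid G_i(\bar x)>0\},\qquad I_0=\{i\mid\bar\mu_i=G_i(\bar x)=0\},$$

$$k=|I_0|,\qquad H=\frac{\partial\Psi}{\partial x}(\bar u),\qquad A=G'(\bar x).$$

The *natural residual* is $R(u)=(\Psi(u),\min\{\mu,G(x)\})$, with the minimum taken componentwise. Since $R$ is locally Lipschitzian and directionally differentiable,

$$\sigma:=\liminf_{u\to\bar u}\frac{\|R(u)\|}{\|u-\bar u\|}=\min_{\|v\|=1}\|R'(\bar u;v)\|.$$

The solution is *semistable* if $\sigma>0$. In that case, $1/\sigma$ is the infimum of the constants $M$ for which

$$\|u-\bar u\|\le M\|R(u)\|$$

holds near $\bar u$. We call $\sigma$ the *error bound modulus*.

For $J\subset I_0$, define the smooth *piece* $R_J$ by replacing $\min\{\mu_i,G_i(x)\}$ with $G_i(x)$ for $i\in I_+\cup J$, and with $\mu_i$ for all other $i$. Set

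$$\Lambda_J=R_J'(\bar u),\qquad\sigma_J=\sigma_{\min}(\Lambda_J),\qquad\beta=\min_{J\subset I_0}\sigma_J.$$

The matrices $\Lambda_J$ form the B-subdifferential $\partial_BR(\bar u)$. Thus *BD-regularity* means $\beta>0$. It is equivalent to the quasi-regularity of [13], and it implies semistability [15, Proposition 2.2]. We shall use the whole distribution of the numbers $\sigma_J$:

$$\varphi(t)=2^{-k}\,|\{J\subset I_0\mid\sigma_J\le t\}|,\qquad t\ge0.$$

An *orientation* is a vector $s\in\{-1,1\}^{I_0}$, extended by $s_i=1$ outside $I_0$. The system with orientation $s$ is (1.1) with each $G_i$ replaced by $s_iG_i$. It has the same solution $\bar u$, the same index sets, the same $H$ and the same numbers $\sigma_J$. Denote its error bound modulus by $\sigma(s)$. After changing the signs of the corresponding multipliers and residual components, its natural residual becomes

$$R^s(u)=\big(\Psi(u),\ (s_i\min\{s_i\mu_i,\ s_iG_i(x)\})_{i=1}^m\big).\tag{2.1}$$

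These sign changes are isometries, so $\sigma(s)$ can be computed from $R^s$.

**Theorem 2.1** *For every solution of* (1.1) *and every* $t\ge0$,

$$2^{-k}\,|\{s\mid\sigma(s)\le t\}|\ \le\ 2\varphi(t).\tag{2.2}$$

*Moreover,* $\beta=\min_s\sigma(s)$.

The implication from BD-regularity to semistability is the special case $t=0$, $\varphi(0)=0$. The general case cannot be proved piece by piece, since one piece with several small singular values can spoil a great many orientations. We use the following lemma.

**Lemma 2.1** *Let $X$ be a topological space, and let $p_i,q_i:X\to\mathbf R$ be continuous functions with $p_iq_i\equiv0$, $i=1,\dots,k$. For $J\subset\{1,\dots,k\}$ and $s\in\{-1,1\}^k$, define the subsets*

$$X_J=\{q_i=0\ \ \forall i\in J,\quad p_i=0\ \ \forall i\notin J\},\qquad X^s=\{s_ip_i\ge0,\ s_iq_i\ge0\ \ \forall i\}.$$

*Then*

$$|\{s\mid X^s\ne\emptyset\}|\ \le\ \sum_J\operatorname{comp}X_J.$$

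**Proof.** Each of the families $\{X_J\}$ and $\{X^s\}$ is a finite closed cover of $X$. Let $s^i$ be $s$ with its $i$th sign reversed, and let $J^i$ be the symmetric difference of $J$ and $\{i\}$. Consider the graph with vertex set

$$V=\{(J,s)\mid X_J\cap X^s\ne\emptyset\},$$

in which $(J,s)$ and $(J,s^i)$ are adjacent if $X_J\cap X^s\cap X^{s^i}\ne\emptyset$. At a point of this intersection, $p_i=q_i=0$. Hence

$$(J,s)\text{ adjacent to }(J,s^i)\quad\Longrightarrow\quad(J^i,s)\in V.\tag{2.3}$$

Let $c$ be the number of components of the graph.

We first check that $c\le\sum_J\operatorname{comp}X_J$. The set $J$ is constant on each graph component. Fix $J$, and associate with each such component the union of the sets $X_J\cap X^s$ over its vertices. These unions are nonempty and closed, and they cover $X_J$. They are also disjoint. Indeed, a point of $X_J\cap X^s\cap X^{s'}$ has $p_i=q_i=0$ whenever $s_i\ne s_i'$, so reversing these signs one at a time gives a path from $(J,s)$ to $(J,s')$. Thus there are at most $\operatorname{comp}X_J$ such unions.

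It remains to show that at most $c$ orientations occur in $V$. For $z\in\mathbf R^k$, let

$$a(z)=\Big(\prod_{i\in T}z_i\Big)_{T\subset\{1,\dots,k\}}\in\mathbf R^{2^k}.$$

For a parameter $\theta>0$, assign to each vertex the vector $a_\theta(J,s)=a(1_J+\theta s)$, where $1_J$ is the indicator vector of $J$. Let $d(\theta)$ be the dimension of the span of these $|V|$ vectors. We estimate it from both sides.

The mapping $a$ is affine in each variable separately. Therefore

$$a_\theta(J,s)-a_\theta(J,s^i)\pm2\theta\big(a_\theta(J^i,s)-a_\theta(J,s)\big)=0,\tag{2.4}$$

with a sign independent of $\theta$. By (2.3), each edge gives a linear relation (2.4) involving only vertices of $V$. Take one such relation for each of the $|V|-c$ edges of a spanning forest. Their coefficient vectors in $\mathbf R^V$ are polynomial in $\theta$. At $\theta=0$, they form the oriented incidence matrix of the forest and are linearly independent. They are consequently independent for all but finitely many $\theta$. It follows that $d(\theta)\le c$ for all large $\theta$.

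On the other hand, for each $s$ with $X^s\ne\emptyset$, choose a vertex $(J(s),s)\in V$. Dividing the coordinate indexed by $T$ by $\theta^{|T|}$ transforms $a_\theta(J(s),s)$ into $a(s+\theta^{-1}1_{J(s)})$, which tends to $a(s)$ as $\theta\to\infty$. The vectors $a(s)$ are nonzero and pairwise orthogonal, since $\langle a(s),a(s')\rangle=\prod_i(1+s_is_i')$. Hence $d(\theta)\ge|\{s\mid X^s\ne\emptyset\}|$ for all large $\theta$. ∎

When $X\subset\mathbf R^k$ is convex, $p\equiv0$ and the $q_i$ are the coordinates, this inequality belongs to the theory of lopsided sets [16, 5]. Counting by the rank of multilinear monomials is familiar from proofs of the Sauer–Shelah lemma [14]. The additional device here is the parameter $\theta$, whose two limits distinguish pieces and orientations, respectively.

**Lemma 2.2** *A sublevel set of a quadratic form on the unit sphere of a Euclidean space has at most two connected components.*

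**Proof.** Let $z$ be a unit eigenvector for the least eigenvalue of the form $Q$. Any unit vector other than $\pm z$ can be written as $\pm z\cos\vartheta+w\sin\vartheta$, where $\vartheta\in(0,\pi/2]$ and $w$ is a unit vector orthogonal to $z$. The value of $Q$ there is $Q(z)\cos^2\vartheta+Q(w)\sin^2\vartheta$, which is nondecreasing in $\vartheta$. So every point of the sublevel set is joined within that set to $z$ or to $-z$. ∎

**Proof of Theorem 2.1.** Let $T$ be the Jacobian of $(\Psi,G_{I_+},\mu_N)$ at $\bar u$. For $v=(\xi,\nu)\in\mathbf R^n\times\mathbf R^m$ and $r\in\mathbf R^{I_0}$, put

$$p_i=\nu_i-r_i,\qquad q_i=A_i\xi-r_i,\qquad i\in I_0,$$

$$X=\{(v,r)\mid\|v\|=1,\ \ \|Tv\|^2+\|r\|^2\le t^2,\ \ p_iq_i=0\ \ \forall i\in I_0\}.$$

On $X_J$ we have $r_i=A_i\xi$ for $i\in J$, and $r_i=\nu_i$ for $i\in I_0\setminus J$. Hence $X_J$ is homeomorphic to $\{v\mid\|v\|=1,\ \|\Lambda_Jv\|\le t\}$. It is nonempty exactly when $\sigma_J\le t$, and it has at most two components by Lemma 2.2.

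The relations $s_ip_i\ge0$, $s_iq_i\ge0$, $p_iq_i=0$ are equivalent to

$$r_i=s_i\min\{s_i\nu_i,\ s_iA_i\xi\}.$$

By (2.1), $X^s$ is therefore nonempty exactly when $\sigma(s)\le t$. Lemma 2.1 now gives (2.2). Both families cover $X$, so $\beta\le t$ if and only if $\min_s\sigma(s)\le t$. This proves the last assertion. ∎

The factor 2 cannot be reduced.

**Example 2.1** Let $n=m\ge2$, $f(x)=\frac12\sum_{i<j}(x_i-x_j)^2$, $G(x)=x$ and $\bar u=0$, so that $k=n$. The Hessian is positive semidefinite, with kernel spanned by $(1,\dots,1)$. All its proper principal submatrices are nonsingular, so only the piece $J=\emptyset$ is singular. Semistability fails for both orientations $\pm(1,\dots,1)$. Thus (2.2) is an equality at $t=0$.

## 3 Polynomial Error Bounds under Random Orientation

Theorem 2.1 converts estimates for linear equations into error bounds for KKT systems. Throughout this section, $s$ is uniformly distributed and independent of all other random quantities.

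For $J\subset I_0$, let the columns of $Z_J$ be an orthonormal basis of $\ker A_{I_+\cup J}$. Put $h_J=\sigma_{\min}(Z_J^{\mathrm T}HZ_J)$, with $h_J=\infty$ if the kernel is trivial.

**Lemma 3.1** *Suppose that $\kappa\ge1$, $\|H\|\le\kappa$, $\|A\|\le\kappa$, and*

$$\|A_{I_+\cup J}^{\mathrm T}\,y\|\ge\|y\|/\kappa\quad\forall y.\tag{3.1}$$

*Then* $1/\sigma_J\le6\kappa^4(1+1/h_J)$.

**Proof.** Assume that $h_J>0$. Let $S=I_+\cup J$, and suppose that $\|\Lambda_J(\xi,\nu)\|\le1$. Then $A_S\xi$ and the part of $\nu$ outside $S$ have norms at most 1. The vector $w=H\xi-A_S^{\mathrm T}\nu_S$ thus has norm at most $2\kappa$. Write $\xi=\xi^0+Z_Jy$ with $\xi^0\perp\ker A_S$. By (3.1), $\|\xi^0\|\le\kappa$. The equality $Z_J^{\mathrm T}HZ_Jy=Z_J^{\mathrm T}(w-H\xi^0)$ gives $\|y\|\le3\kappa^2/h_J$. Using (3.1) again, $\|\nu_S\|\le\kappa^2\|\xi\|+2\kappa^2$. Altogether,

$$\|(\xi,\nu)\|\le2\kappa^2(\kappa+3\kappa^2/h_J)+3\kappa^2\le6\kappa^4(1+1/h_J).\qquad∎$$

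We perturb the system by adding $\delta\Gamma(x-\bar x)$ to $\Phi(x)$, where $\delta>0$. This preserves $\bar u$ and its index sets, and replaces $H$ by $H+\delta\Gamma$. We allow two choices of $\Gamma$:

- **(S)** $H$ is symmetric, and $\Gamma=\tau E$ with $\tau$ uniform on $[0,1]$. In optimization, this adds a proximal term with a single random coefficient.
- **(G)** $H$ is arbitrary, and $\Gamma$ has independent $\mathcal N(0,1/n)$ entries.

**Theorem 3.1** *Let $\kappa\ge\max\{1,\|A\|,\|H\|+3\delta\}$, and suppose that* (3.1) *holds for all but a fraction $\omega$ of the sets $J\subset I_0$. Then, for every $\eta\in(0,1)$, the perturbed system satisfies*

$$\frac1{\sigma(s)}\le6\kappa^4\Big(1+\frac{5n}{\eta\delta}\Big)\tag{3.2}$$

*with probability at least $1-\eta-2\omega$ in case* (S)*, and at least $1-\eta-2\omega-e^{-n/2}$ in case* (G).

**Proof.** In this proof, $h_J$ and $\varphi$ refer to the perturbed system. In case (S), each eigenvalue of the reduced matrix is uniform on an interval of length $\delta$. Hence $\mathbb P(h_J\le\varepsilon)\le2n\varepsilon/\delta$.

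In case (G) we use [22, Theorem 3.3]: a $d\times d$ matrix with independent Gaussian entries of variance $v^2$ and arbitrary means has $\sigma_{\min}\le\varepsilon$ with probability at most $2.35\sqrt d\,\varepsilon/v$. Since $Z_J^{\mathrm T}\Gamma Z_J$ has independent $\mathcal N(0,1/n)$ entries, $\mathbb P(h_J\le\varepsilon)\le2.35\,n\varepsilon/\delta$.

The event $\Omega=\{\|\Gamma\|\le3\}$ is certain in case (S), and has probability at least $1-e^{-n/2}$ in case (G) [10]. Take $\varepsilon=\eta\delta/(5n)$, and let $1/t$ be the right-hand side of (3.2). Lemma 3.1 gives

$$\mathbb E[\varphi(t)1_\Omega]\le\omega+\eta/2.\tag{3.3}$$

Apply Theorem 2.1 for each realization of $\Gamma$ in $\Omega$, and integrate. ∎

The number $k$ does not appear in (3.2). Under linear independence of the active gradients, $\omega=0$ for a suitable $\kappa$. But $\omega$ can also be small when those gradients are dependent, in which case $\beta=0$. The order $n/\delta$ is attained already for $k=m=0$ in case (S), when the eigenvalues of $H$ are equally spaced in $[-\delta,0]$.

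Lemma 2.1 is also useful when no degenerate solution is prescribed. Consider affine data

$$\Phi(x)=Hx+c,\qquad G(x)=Ax+b,$$

and orient *all* $m$ constraints at random. Define $R^s$ by (2.1), and let $U^s$ be its zero set. Let $\sigma_J$, $\sigma(s)$ and $\varphi$ refer to the solution $0$ of the homogeneous system, for which $(c,b)=0$ and $I_0=\{1,\dots,m\}$. An error bound for sufficiently small residuals is known to hold for every solvable affine system [21, 18]. The next result estimates both its constant and its range.

**Theorem 3.2** *Let $H$ and $A$ be arbitrary. Let $(c,b)$ have independent Gaussian entries of variance $\delta^2$ and arbitrary means. For any $t,\varepsilon>0$, with probability at least*

$$1-3\varphi(t)-m(1+\|A\|)\varepsilon/\delta,$$

*the following assertions hold for all $u$:*

(a) *If $\|R^s(u)\|\le\varepsilon$, then $U^s\ne\emptyset$ and $\operatorname{dist}(u,U^s)\le\|R^s(u)\|/t$.*

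(b) *If $U^s\ne\emptyset$, then $\operatorname{dist}(u,U^s)\le\big(1+2\|(c,b)\|/\varepsilon\big)\|R^s(u)\|/t$.*

**Proof.** We exclude three events. The first is $\sigma(s)\le t$, which has probability at most $2\varphi(t)$.

The second is that some $u$ with $\|R^s(u)\|\le\varepsilon$ has $\mu_i=G_i(x)$ for some $i$. To estimate its probability, put $p=\mu-r$ and $q=G(x)-r$, where $r\in\mathbf R^m$. Let $X$ consist of all $(u,r)$ such that

$$\|\Psi(u)\|^2+\|r\|^2\le\varepsilon^2,\qquad p_jq_j=0\ \ \forall j,\qquad p_i=q_i=0\ \text{ for some }i.$$

The event in question is $X^s\ne\emptyset$. Each $X_J$ is a union of $m$ convex sets $X_{J,i}$, one for each choice of $i$. At a point of $X_{J,i}$, the vector $p$ is supported on $J\setminus\{i\}$, and

$$Hx-A^{\mathrm T}p+c=\Psi(u)+A^{\mathrm T}r,\qquad(Ax+b)_{J\cup\{i\}}=r_{J\cup\{i\}}.$$

So if $X_{J,i}\ne\emptyset$, then $(c,b_{J\cup\{i\}})$ is within $(1+\|A\|)\varepsilon$ of the range of a fixed matrix having one more row than columns. This range lies in a hyperplane, whence $\mathbb P(X_{J,i}\ne\emptyset)\le(1+\|A\|)\varepsilon/\delta$. Applying Lemma 2.1 for each $(c,b)$ and integrating, we bound the probability of the second event by $m(1+\|A\|)\varepsilon/\delta$.

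To describe the third event, let

$$C_J=\{u\mid\|R_J(u)\|\le\varepsilon\},$$

$$O_{J,s}=\{u\mid s_i(\mu_i-G_i(x))>0\ \ \forall i\in J,\quad s_i(\mu_i-G_i(x))<0\ \ \forall i\notin J\},$$

where $R_J$ selects $G_i(x)$ for $i\in J$ and $\mu_i$ otherwise. On the closure of $O_{J,s}$ we have $R^s=R_J$. Outside the second event, the convex set $C_J$ does not meet the boundary of $O_{J,s}$. Hence any $u$ with $\|R^s(u)\|\le\varepsilon$ satisfies

$$u\in C_J\subset O_{J,s}\quad\text{for some }J.\tag{3.4}$$

The third event is that $\emptyset\ne C_J\subset O_{J,s}$ for some $J$ with $\sigma_J\le t$. For fixed $J$ the sets $O_{J,s}$ are disjoint, so each $J$ accounts for at most one orientation. This event has probability at most $\varphi(t)$.

Suppose that none of the three events occurs. In (3.4) we then have $\sigma_J>t$. The unique zero of $R_J$ belongs to $C_J\subset O_{J,s}$, and hence to $U^s$. This proves (a). Furthermore, $\|R^s(u)\|\ge t\|u\|-\|(c,b)\|$ for all $u$. Applying this both to $u$ and to a point of $U^s$, we get

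$$\operatorname{dist}(u,U^s)\le\big(\|R^s(u)\|+2\|(c,b)\|\big)/t.$$

This proves (b) when $\|R^s(u)\|>\varepsilon$, and (a) covers the other case. ∎

If $H$ is also perturbed as in Theorem 3.1, with $\omega=0$, then (3.3) applies. For fixed $\kappa$ and $\eta$, and $\delta\le1$, we may take $1/t=O(n/\delta)$ and $1/\varepsilon=O(m/\delta)$. The global constant in (b) is then $O\big(nm(1+\|(c,b)\|)/\delta^2\big)$.

## 4 BD-Regularity for a Class of Random Problems

We now show that $\beta$ admits no comparable estimate. Let $W$ belong to the Gaussian orthogonal ensemble: it is symmetric, and its entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ elsewhere. Fix $\lambda\in\mathbf R$, put $H=\lambda E+W$, and consider

$$\text{minimize }\ \tfrac12\langle Hx,x\rangle+\tfrac13\|x\|^3\quad\text{ subject to }\ x_i\ge0,\ \ i=1,\dots,k.\tag{4.1}$$

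The point $\bar u=0$ solves the KKT system, and all $k$ constraints are degenerate. The cubic term plays no role until Section 5. Almost surely, all principal submatrices of $H$ are nonsingular, so BD-regularity holds.

Let $n\to\infty$ with $k/n\to\alpha\in(0,1]$. Write $\operatorname{ent}(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$, and set

$$\lambda_*=\sqrt{4-2\alpha},\qquad\rho_*=\min\Big\{\frac12,\ \frac{4-\lambda^2}{4\alpha}\Big\}.$$

Note that $\operatorname{ent}(\rho_*)>0$ for $|\lambda|<2$, and $\operatorname{ent}(\rho_*)=1$ for $|\lambda|\le\lambda_*$.

**Theorem 4.1** *For problem* (4.1)*, the following hold with a constant $M$ depending only on $\lambda$ and $\alpha$.*

(a) *For every $\eta\in(0,1)$, we have $1/\sigma\le Mn/\eta$ with probability at least $1-\eta-o(1)$. If $|\lambda|>\lambda_*$, then $1/\sigma\le M$ w.h.p.*

(b) *If $\lambda>\lambda_*$, then w.h.p. the origin is a strict local minimizer satisfying the second-order sufficient condition.*

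(c) *If $|\lambda|>2$, then $1/\beta\le M$ w.h.p. If $|\lambda|<2$, then for every $\varepsilon>0$, w.h.p.*

$$2^{(\operatorname{ent}(\rho_*)-\varepsilon)k}\ \le\ 1/\beta\ \le\ 2^{(1+\varepsilon)k}.$$

Table 1 summarizes these estimates.

| | $\lvert\lambda\rvert\le\lambda_*$ | $\lambda_*<\lvert\lambda\rvert<2$ | $\lvert\lambda\rvert>2$ |
|---|---|---|---|
| Error bound constant $1/\sigma$ | $O(n)$ | $O(1)$ | $O(1)$ |
| BD-regularity constant $1/\beta$ | $2^{(1+o(1))k}$ | $2^{\Theta(k)}$ | $O(1)$ |

*Table 1: Orders of magnitude, in probability, for problem (4.1).*

We use three known facts about a principal submatrix indexed by a deterministic set $F$.

- **(F1)** If $|F|/n\to a>0$, then $\|W_{FF}\|\to2\sqrt a$ in probability [4].
- **(F2)** The expected number of eigenvalues of $H_{FF}$ in an interval of length $\ell$ is at most $C_0n\ell$, for an absolute constant $C_0$ [2].
- **(F3)** If $|F|/n\to a>\lambda^2/4$, the eigenvalue process of $nH_{FF}$ converges in distribution to a dilation of the $\mathrm{Sine}_1$ process [24]. Almost surely, the limit has no point at 0 and infinitely many points on each side. Thus, for fixed $\ell$, the $\ell$th eigenvalues of $nH_{FF}$ to the right and to the left of 0 have absolute values bounded away from 0 and $\infty$ in probability.

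**Lemma 4.1** *Let $\gamma$ be a standard Gaussian vector. Let $B$ be symmetric, with at least $\ell\ge4$ eigenvalues of absolute value at least $b>0$. Then $\langle B\gamma,\gamma\rangle$ plus any affine function of $\gamma$ has a density bounded by $1/(2b\sqrt\ell)$.*

**Proof.** Diagonalizing $B$ shows that the characteristic function at $\tau$ has modulus at most $(1+4b^2\tau^2)^{-\ell/4}\le(1+\ell b^2\tau^2)^{-1}$. Apply Fourier inversion. ∎

The main step toward Theorem 4.1 is the following proposition. We prove it by the second moment method, applied to one additional row and column at a time.

**Proposition 4.1** *Let $|\lambda|<2$ and $\varepsilon>0$. Then w.h.p. there is a set $F\supset\{k+1,\dots,n\}$ such that $H_{FF}$ has an eigenvalue in $[-2^{-(\operatorname{ent}(\rho_*)-\varepsilon)k},\,0)$.*

**Proof.** *Step 1: a family of submatrices.* Reserve a set $P\subset\{1,\dots,k\}$ of $\lceil n^{2/3}\rceil$ indices. Fix $\rho\in(0,\rho_*)$ and a small $\delta>0$. Choose a maximal family of $\lfloor\rho k\rfloor$-element subsets $J$ of $\{1,\dots,k\}\setminus P$ such that $|J\setminus J'|\ge2\delta n$ for distinct members. Let $\mathcal F$ consist of the corresponding sets $F=\{1,\dots,n\}\setminus(P\cup J)$. Each member excludes at most $2^{2n\operatorname{ent}(2\delta)}$ candidates, so

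$$\log_2|\mathcal F|\ge k\operatorname{ent}(\rho)-2n\operatorname{ent}(2\delta)-o(n).$$

Choose $\rho$ and $\delta$ so that $\theta:=1/|\mathcal F|\le2^{-(\operatorname{ent}(\rho_*)-\varepsilon)k}$ for large $n$. All $F\in\mathcal F$ have the same size, and $|F|/n\to1-\alpha\rho>\lambda^2/4$.

Let $H^0$ be the principal submatrix indexed by the complement of $P$. Fix $j\in P$, and let $g$ be the part of column $j$ outside $P$. For $F\in\mathcal F$, define

$$S_F=H_{jj}-\langle H_{FF}^{-1}g_F,g_F\rangle,\qquad\mathcal E_F=\{-\theta\le S_F<0\}.$$

The inverse of the principal submatrix on $F\cup\{j\}$ has $1/S_F$ as a diagonal entry. On $\mathcal E_F$, this inverse has an eigenvalue at most $-1/\theta$, so the submatrix has an eigenvalue in $[-\theta,0)$. It suffices to show that w.h.p. some $\mathcal E_F$ occurs for some $j\in P$.

*Step 2: pairs of events.* There is $c_1>0$ such that, w.h.p., $\|H^0\|\le5$ and every principal submatrix of $H^0$ has at most $\delta n$ eigenvalues in $[-c_1,c_1]$.

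The norm bound follows from (F1). For the other assertion, take a $(1/c_1)$-Lipschitz function $\psi:\mathbf R\to[0,1]$ equal to 1 on $[-c_1,c_1]$ and to 0 outside $[-2c_1,2c_1]$. By (F2), $\mathbb E\operatorname{tr}\psi(H_{CC})\le\delta n/2$ for every $C$ if $c_1$ is small. By the Hoffman–Wielandt inequality, this trace is a $(\sqrt2/c_1)$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration [4] bounds the probability that it exceeds $\delta n$ by $\exp(-c_1^2\delta^2n^2/16)$. A union bound over the at most $2^n$ sets $C$ proves the assertion.

Fix such an $H^0$ and distinct $F,F'\in\mathcal F$. Put $C=F\cap F'$ and $D=F'\setminus F$, so that $|D|\ge2\delta n$. The variable $S_F$ does not depend on $g_D$. As a function of $g_D$, the variable $S_{F'}$ has quadratic part $-\langle\Sigma^{-1}g_D,g_D\rangle$, where

$$\Sigma=H_{DD}-H_{DC}H_{CC}^{-1}H_{CD}.$$

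This matrix is the sum of one of norm at most $5+25/c_1$ and one of rank at most $\delta n$. Thus at least $\delta n$ eigenvalues of $\Sigma^{-1}$ have absolute value at least $(5+25/c_1)^{-1}$. Apply Lemma 4.1 to $\sqrt n\,g_D$, holding all other variables fixed. With $C_1$ independent of $n$, $F$ and $F'$, we obtain

$$\mathbb P(\mathcal E_F\cap\mathcal E_{F'}\mid H^0)\le C_1\sqrt n\,\theta\;\mathbb P(\mathcal E_F\mid H^0).\tag{4.2}$$

*Step 3: single events.* We claim that for every $\eta>0$ there is $c_2>0$ such that, for large $n$ and each $F\in\mathcal F$,

$$\mathbb P(\mathcal E_F\mid H^0)\ge c_2\theta\tag{4.3}$$

with probability at least $1-\eta$.

First, $S_F$ is bounded in probability. Indeed, by orthogonal invariance, $\langle H_{FF}^{-1}g_F,g_F\rangle$ has the law of $\|g_F\|^2/S'$, where $1/S'$ is a diagonal entry of $H_{FF}^{-1}$. Here $S'$ is a Schur complement of the same form as $S_F$, built on a submatrix of order $|F|-1$. By (F3) and Lemma 4.1 with $\ell=4$, the supremum of its conditional density, given that submatrix, is bounded in probability. Hence $1/S'$ is bounded in probability. So are $\|g_F\|^2$ and $H_{jj}$.

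Now diagonalize $H_{FF}$. Let $b_+>0>b_-$ be the reciprocals of the eigenvalues of $nH_{FF}$ nearest to 0 on either side. We can write

$$S_F=Y-(b_+\gamma_+^2+b_-\gamma_-^2),$$

where, given $H^0$, the variables $Y,\gamma_+,\gamma_-$ are independent and $\gamma_\pm$ are standard Gaussian. By (F3) and the preceding paragraph, $Y$ is bounded in probability. By (F3) and Markov's inequality, there is $L\ge1$ such that, with probability at least $1-\eta$,

$$1/L\le|b_\pm|\le L,\qquad\mathbb P(|Y|\le L\mid H^0)\ge1/2.$$

For such $b_\pm$, the density of $b_+\gamma_+^2+b_-\gamma_-^2$ on $[-L-1,L+1]$ is bounded below by a positive number depending only on $L$. To see this, restrict the convolution integral to $|b_-|\gamma_-^2\in[L+2,L+3]$. The event $\mathcal E_F$ says that this variable lies in $(Y,Y+\theta]$, and (4.3) follows.

*Step 4: conclusion.* By Markov's inequality, with probability at least $1-2\eta$, the bound (4.3) holds for at least half of the sets $F$. Fix an $H^0$ with this property and those of Step 2. Let $Z$ count the events $\mathcal E_F$ that occur. Since $\theta|\mathcal F|=1$,

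$$\mathbb E[Z\mid H^0]\ge c_2/2,\qquad\mathbb E[Z^2\mid H^0]\le(1+C_1\sqrt n)\,\mathbb E[Z\mid H^0].$$

The Cauchy–Schwarz inequality gives $\mathbb P(Z>0\mid H^0)\ge c_3/\sqrt n$, with $c_3>0$ independent of $n$. Given $H^0$, the trials for different $j\in P$ are independent. They all fail with probability at most $\exp(-c_3n^{1/6})$. The total probability of failure is thus at most $2\eta+o(1)$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 4.1.** For $J\subset\{1,\dots,k\}$, put $F=\{1,\dots,n\}\setminus J$, so that $h_J=\sigma_{\min}(H_{FF})$. The event $\Omega=\{\|W\|\le3\}$ holds w.h.p., and on it Lemma 3.1 applies to all $J$ with $\kappa=|\lambda|+3$.

The substitution $x_i\mapsto s_ix_i$ turns the problem with orientation $s$ into (4.1) with $W$ conjugated by a diagonal sign matrix. This preserves the law of $W$, so $\sigma(s)$ and $\sigma$ have the same law. Theorem 2.1 gives

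$$\mathbb P(\sigma\le t)\le2\,\mathbb E\varphi(t).$$

By (F2) and Lemma 3.1, for a sufficiently large $M$,

$$\mathbb E\varphi\big(\eta/(Mn)\big)\le\eta/3+o(1).\tag{4.4}$$

For uniformly random $J$, we have $|F|/n\to1-\alpha/2$, and so $\|W_{FF}\|\to\lambda_*$ in probability. If $|\lambda|>\lambda_*$, then $h_J\ge(|\lambda|-\lambda_*)/2$ w.h.p. Hence, for a sufficiently large $M$,

$$\mathbb E\varphi(1/M)\to0.\tag{4.5}$$

This proves (a).

For (b), apply Lemma 2.1 to $X=\{\xi\mid\|\xi\|=1,\ \langle H\xi,\xi\rangle\le0\}$, with $p_i=0$ and $q_i=\xi_i$ for $i\le k$. The second-order sufficient condition fails for orientation $s$ exactly when $X^s\ne\emptyset$. By Lemma 2.2, the probability of failure is at most twice the probability that $H_{FF}$ is not positive definite for a uniform $J$. For $\lambda>\lambda_*$, this tends to 0.

If $|\lambda|>2$, then w.h.p. all $h_J$ are at least $(|\lambda|-2)/2$, which gives the first part of (c). For any $\lambda$, (F2) gives $\mathbb P(\min_Jh_J\le t)\le2C_0n2^kt$. Together with Lemma 3.1, this yields the upper bound on $1/\beta$.

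Finally, $\sigma_J\le h_J$. To check this, let $\xi$ be a unit eigenvector of $H_{FF}$ for an eigenvalue of absolute value $h_J$, extended by zeros. Let $\nu_J=(H\xi)_J$, with the other components of $\nu$ zero. Then $\|(\xi,\nu)\|\ge1$ and $\|\Lambda_J(\xi,\nu)\|=h_J$. The lower bound on $1/\beta$ now follows from Proposition 4.1. ∎

For $\alpha=1$, the value $\lambda_*=\sqrt2$ in (b) is known from nonnegative principal component analysis [19]. We include (b) to show that the exponential gap occurs at well-conditioned local minimizers.

## 5 Comparison of Newton-Type Methods

We compare the generalized Newton method (GNM),

$$R(u^j)+\Lambda^j(u^{j+1}-u^j)=0,\qquad\Lambda^j\in\partial_BR(u^j),\tag{5.1}$$

with the following active-set method. It uses the identification rule of [13]. Apart from retaining $\mu_N$ among the variables, it is the method of [15] with parameter matrices corresponding to a random partition of $I_0$.

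**Algorithm 5.1** *Preliminary step.* Draw a uniformly random subset $\tilde J$ of $\{1,\dots,m\}$.

*Initialization step.* Given $u^0=(x^0,\mu^0)$, put $\varrho=\|R(u^0)\|^{1/2}$. Assign $i$ to $N$ if $G_i(x^0)>\varrho$. Otherwise, assign it to $I_+$ if $\mu_i^0>\varrho$, and to $I_0$ if not. Put $J=\tilde J\cap I_0$.

*Main step.* Starting at $u^0$, apply Newton's method to the equation $R_J(u)=0$ defined by these sets.

Both methods solve one linear system per iteration. Suppose that on the unit ball around $\bar u$, the Jacobian of $u\mapsto(\Psi(u),G(x),\mu)$ has norm at most $L$ and is $L$-Lipschitzian, where $L\ge1$. Let $\zeta$ be the least of the numbers $1$, $\bar\mu_i$ for $i\in I_+$, and $G_i(\bar x)$ for $i\in N$. Neither $L$ nor $\zeta$ depends on the orientation.

**Theorem 5.1** *Under these assumptions, apply Algorithm* 5.1 *to the system with a uniformly random orientation, and let $t>0$. With probability at least $1-3\varphi(t)$, for every starting point satisfying*

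$$\|u^0-\bar u\|\le\min\Big\{\frac t{2L^2},\ \frac{\zeta^2}{9L}\Big\},\tag{5.2}$$

*the index sets are identified correctly, the iterates are well defined and converge to $\bar u$, and $\|u^{j+1}-\bar u\|\le(L/t)\|u^j-\bar u\|^2$ for all $j$.*

**Proof.** By Theorem 2.1, with the stated probability both $\sigma(s)>t$ and $\sigma_J>t$, where $J$ is the intersection of $\tilde J$ with the true set $I_0$. Fix such $s$ and $J$, and write $G$ and $R$ for the data and residual of the reoriented system.

Let $d=\|u^0-\bar u\|$. Since $Ld\le\zeta/9$, each minimum with $i\notin I_0$ selects the same argument at $u^0$ as at $\bar u$. Therefore $\|R(u^0)-R'(\bar u;u^0-\bar u)\|\le Ld^2/2$, and (5.2) gives

$$L^2d^2\le td/2\le\|R(u^0)\|\le Ld\le\zeta^2/9.$$

Thus $Ld\le\varrho\le\zeta/3$. A component of $(G(x),\mu)$ that vanishes at $\bar u$ is at most $Ld$ at $u^0$. Every other component is at least $8\zeta/9$. Hence the identification is correct.

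On the ball (5.2), $\|R_J'(u)^{-1}\|\le2/t$. Taylor's formula yields

$$\|u^{j+1}-\bar u\|\le(L/t)\|u^j-\bar u\|^2\le\tfrac12\|u^j-\bar u\|,$$

and induction completes the proof. ∎

**Theorem 5.2** *Consider problem* (4.1) *with $|\lambda|<2$ and $k/n\to\alpha\in(0,1]$. There is $c>0$, depending only on $\lambda$ and $\alpha$, such that the following hold.*

(a) *For every $\eta\in(0,1)$, with probability at least $1-\eta-o(1)$, Algorithm* 5.1 *converges quadratically to $\bar u$ from every point within distance $c\eta/n$ of $\bar u$. If $|\lambda|>\lambda_*$, then w.h.p. it does so from every point within distance $c$.*

(b) *For every $\varepsilon>0$, w.h.p. the ball of radius $2^{-(\operatorname{ent}(\rho_*)-\varepsilon)k}$ around $\bar u$ contains a point at which the GNM equation* (5.1) *has no solution. For every $K>0$, it also contains a nonempty open set of starting points for which $\|u^1-\bar u\|>K$.*

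**Proof.** On the event $\|W\|\le3$, we may take $L=|\lambda|+8$ and $\zeta=1$. The law of the problem is invariant under reorientation, up to signs of the variables. So (a) follows from Theorem 5.1, (4.4) and (4.5).

For (b), apply Proposition 4.1 with $\varepsilon/2$. It provides a set $F$ and a unit vector $z$ supported on $F$ such that

$$H_{FF}z_F=-\theta z_F,\qquad0<2\theta\le2^{-(\operatorname{ent}(\rho_*)-\varepsilon)k}.$$

Let $J$ be the complement of $F$. For $\tau>0$, take

$$x^0=\tau z,\qquad\mu_i^0=\begin{cases}x_i^0+\tau/\sqrt k,&i\in J,\\x_i^0-\tau/\sqrt k,&i\in\{1,\dots,k\}\setminus J.\end{cases}$$

Then $\|u^0\|\le3\tau$, and $R=R_J$ near $u^0$. Equation (5.1) requires $x_J^1=0$, $\mu_i^1=0$ for $i\notin J$, and

$$(\tau^2-\theta\tau)z_F+\big(H_{FF}+\tau E+\tau z_Fz_F^{\mathrm T}\big)(x_F^1-\tau z_F)=0.$$

Taking the inner product with $z_F$ gives

$$(2\tau-\theta)\langle z,x^1\rangle=\tau^2.$$

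For $\tau=\theta/2$, there is no solution. For all other $\tau$ sufficiently close to $\theta/2$, the Newton matrix is nonsingular, and $\|x^1\|\ge\tau^2/|2\tau-\theta|$. This bound tends to infinity as $\tau\to\theta/2$. Continuity of the Newton step near such a starting point gives the required open set. ∎

In particular, for $\lambda_*<\lambda<2$, w.h.p. the solution is a strict local minimizer at which the local convergence theorems for both methods apply. Yet the radius of convergence is bounded below independently of the dimension for one method, and is exponentially small for the other.

We close with two remarks on scope. Theorem 5.2(b) concerns the largest ball from every point of which GNM converges. It does not assert that GNM fails from most starting points. Likewise, Theorem 2.1 concerns most orientations rather than a prescribed one. The latter restriction is unavoidable: the worst orientation has error bound modulus exactly $\beta$, which Theorem 4.1 shows can be exponentially smaller than the typical value.
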